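# A LINDEBERG–FELLER THEOREM FOR DEGENERATE U-STATISTICS WITH VARIABLE KERNELS BASED ON ABSOLUTELY REGULAR RANDOM SEQUENCES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider observations $X_i$ $(-\infty<i<\infty)$ forming a strictly stationary sequence in a Polish space, with marginal law $F$. We suppose that they are absolutely regular, that is,

$$\beta(k)=E\Big[\sup_{A\in\mathcal M_k^\infty}|P(A\mid\mathcal M_{-\infty}^0)-P(A)|\Big]\longrightarrow0\qquad(k\to\infty),\tag{1.1}$$

$\mathcal M_a^b$ being the $\sigma$-field of $X_a,\dots,X_b$. Our subject is the limit law of sums of the terms $H_n(X_{i_1},\dots,X_{i_d})$, where the symmetric degenerate kernel $H_n$ changes with the sample size. The quadratic part of the integrated square error of a kernel density estimator is such a sum, with $d=2$.

For independent observations, central limit theorems (C.L.T.) were obtained by Hall (1984), Jammalamadaka and Janson (1986), de Jong (1987, 1990) and Döbler and Peccati (2019); see also [23] for recent work on variable kernels. The converse statements known to us assume moments beyond the second, or concern special kernels such as quadratic forms (cf. Bhattacharya et al. (2024)).

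Takahata and Yoshihara (1987) adapted Hall's argument to the kernel of the integrated square error when $\beta(k)$ decreases exponentially. General kernels of order two were then treated by Yoshihara (1989), Tenreiro (1997), Fan and Li (1999), Gao and Hong (2008) and, for Markov chains, Atchadé and Cattaneo (2014). For fixed kernels see Yoshihara (1976) and Giraudo (2026). Each of the papers on variable kernels has its own list of sufficient conditions. They leave open whether the C.L.T. for independent data by itself implies the C.L.T. for dependent data, and how much mixing this requires.

We answer these questions for every order $d$, for the statistic in which terms containing two nearby indices are left out. We give a condition on $H_n$, involving only $F$ and second moments, which is necessary and sufficient for the C.L.T. in the independent case. Under an integral condition on $\beta$, the same condition is sufficient in the absolutely regular case. It is also necessary there if the long-run covariance is bounded below. The integral condition reduces to $\sum k^{d-1}\beta(k)<\infty$ when the one-point sections of $H_n$ are bounded in $L^2$, and we show that it cannot be weakened. No joint densities are assumed. For $d=2$, the omitted terms can be restored under an additional variance bound.

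The sufficiency proof combines the covariance weights of Viennet (1997), the replacement method of Rotar' (1979) and Nourdin, Peccati and Reinert (2010), and the theorem of Nualart and Peccati (2005). The necessity proof adapts the principle that an infinitely divisible law with Gaussian tails has no jumps (cf. Horn (1972)).

## 2. The main results.

Fix $d\ge1$. Throughout, $H_n$ is a symmetric Borel function of $d$ variables such that

$$\int H_n(x_1,\dots,x_d)\,dF(x_1)=0\quad\text{a.e.},\qquad\int H_n^2\,dF^d=1.\tag{2.1}$$

For an integer $m=m(n)\ge1$, let $\mathcal I$ be the set of all $\mathbf i=(i_1,\dots,i_d)$ in $\{1,\dots,n\}^d$ with $i_{j+1}-i_j\ge m$ for every $j<d$. Put

$$U_n=\binom nd^{-1/2}\sum_{\mathbf i\in\mathcal I}H_n(X_{i_1},\dots,X_{i_d}).\tag{2.2}$$

Let $\tilde U_n$ be the same statistic with $m=1$, computed from independent variables with law $F$.

For $1\le k\le d$, write

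$$w_k(x_1,\dots,x_k)=\int H_n^2(x_1,\dots,x_d)\,dF(x_{k+1})\cdots dF(x_d),\tag{2.3}$$

and let $Q_n(t)=\inf\{y\ge0:F(w_1>y)\le t\}$. For $1\le r<d$, let $\|H_n\|_{(r)}$ be the norm of the integral operator from $L^2(F^r)$ to $L^2(F^{d-r})$ with kernel $H_n$. We use three conditions.

**Condition A.** A(i). $\displaystyle\lim_{q\to\infty}\limsup_{n\to\infty}\sum_{k\ge q}k^{d-1}\int_0^{\beta(k)}Q_n(t)\,dt=0$.

A(ii). $m/n\to0$ and $(n/m)\,\beta(\lceil m/(d+1)\rceil)\to0$.

**Condition B.** B(i). For every $\varepsilon>0$ and $1\le k\le d$,

$$\int w_k\,1\{w_k>\varepsilon n^k\}\,dF^k\longrightarrow0.$$

B(ii). $\|H_n\|_{(r)}\to0$ for $1\le r<d$.

Since $\int_0^tQ_n\ge t$, Condition A(i) implies $\sum k^{d-1}\beta(k)<\infty$. So for bounded $u,v$ we may define the long-run covariance

$$\Gamma(u,v)=\sum_{k=-\infty}^\infty\operatorname{Cov}(u(X_0),v(X_k)).\tag{2.4}$$

**Condition C.** There is $c_0>0$ such that $\Gamma(u,u)\ge c_0\operatorname{Var}u(X_0)$ for all bounded $u$.

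Let $\mathcal H$ be the Hilbert space generated by $\Gamma$, and $W$ the isonormal Gaussian process on $\mathcal H$. By Lemma 2 below, $H_n$ defines an element of $\mathcal H^{\otimes d}$ for large $n$. Let $Z_n$ be its multiple Wiener–Itô integral with respect to $W$, divided by $\sqrt{d!}$. Then

$$\sigma_n^2=EZ_n^2=\sum_{k_1,\dots,k_d}E\,H_n(X_0^1,\dots,X_0^d)\,H_n(X^1_{k_1},\dots,X^d_{k_d}),\tag{2.5}$$

where $X^1,\dots,X^d$ are independent copies of the whole sequence.

**Theorem 1.** *Under Conditions A and B(i), $\limsup\sigma_n<\infty$ and, for every real $t$,*

$$Ee^{itU_n}-Ee^{itZ_n}\longrightarrow0.\tag{2.6}$$

*The approximation holds jointly, with the same $W$, for finitely many sequences of kernels of possibly different orders, each satisfying these conditions with the same $m$.*

**Theorem 2.** *Assume Condition A, and consider the statements:*

(a) *Condition B holds;*

(b) $\tilde U_n\xrightarrow{D}\mathcal N(0,1)$;

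(c) $Ee^{itU_n}-e^{-\sigma_n^2t^2/2}\to0$ *for every real $t$.*

*Then* (a) *and* (b) *are equivalent, and they imply* (c). *If Condition C also holds, then $\liminf\sigma_n>0$, and each of the three statements is equivalent to $U_n/\sigma_n\xrightarrow{D}\mathcal N(0,1)$.*

Independent sequences satisfy Conditions A and C with $m=1$. Thus the equivalence of (a) and (b) needs nothing beyond (2.1).

Next, let $Q\ge0$ be non-increasing on $(0,1)$ with $0<\int Q<\infty$, let $1\ge a_k\downarrow0$, and consider the bounds

$$\beta(k)\le a_k\quad(k\ge1),\qquad\int_0^tQ_n\le c\int_0^tQ\quad(0<t\le1).\tag{2.7}$$

They imply A(i) if $\sum k^{d-1}\int_0^{a_k}Q<\infty$. This requirement is exact.

**Theorem 3.** *Let $m\to\infty$ and $m/n\to0$.*

(i) *If $\sum k^{d-1}\int_0^{a_k}Q=\infty$, there are a strictly stationary sequence and kernels satisfying* (2.1), (2.7) *and Condition B for which $U_n$ is not tight.*

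(ii) *If $d\ge2$ and $\limsup k^d\int_0^{a_k}Q>0$, they can be chosen instead so that no affine normalization of $U_n$ converges to $\mathcal N(0,1)$.*

In particular, for bounded $w_1$, the rate $\beta(k)=O(k^{-a})$ is sufficient when $a>d$ and insufficient when $a=d$.

**Corollary.** *Let $d=2$ and $\bar U_n=\binom n2^{-1/2}\sum_{1\le i<j\le n}H_n(X_i,X_j)$.*

(i) *If Condition A holds and $m^3\max_{0<k<m}\operatorname{Var}H_n(X_0,X_k)=o(n)$, then Theorems 1 and 2 remain true with $\bar U_n-E(\bar U_n-U_n)$ in place of $U_n$.*

(ii) *If Conditions A(i) and B hold, and the law of $(X_0,X_k)$ is at most $c\,F\times F$ for all $k\ge1$, then $\bar U_n\xrightarrow{D}\mathcal N(0,1)$.*

**Remark 1.** For $d=1$, A(i) is a uniform version of the condition of Doukhan, Massart and Rio (1994), and B(i) is Lindeberg's condition. In general, A(i) holds if $w_1$ is bounded in $L^s(F)$ for some $1<s\le\infty$ and $\sum k^{d-1}\beta(k)^{1-1/s}<\infty$. It is automatic for finitely dependent sequences.

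A sequence $m$ satisfying A(ii) always exists. For exponential rates, a large multiple of $\log n$ will do. Condition C holds, for example, for Markov chains in which the maximal correlation of $X_0$ and $X_1$ is less than one.

The functions $w_k$ also govern the moment inequalities of Giné, Latała and Zinn (2000). Hall's condition implies Condition B, and de Jong's condition $E\tilde U_n^4\to3$ implies (b). So, under Condition A, either of them gives the C.L.T. for the dependent statistic.

**Remark 2.** Hypotheses on $F$ and $\beta$ alone cannot control the terms omitted from (2.2). If $F$ is continuous and $P(X_0=X_1)>0$, one may change $H_n$ on the diagonal without affecting any of our conditions. We treat complete sums of dependent observations only for $d\le2$.

Condition C cannot simply be dropped from the converse. If $u$ is bounded, centered and nonzero with $\Gamma(u,u)=0$, and $d\ge2$, then adding $u^{\otimes d}$ to a kernel leaves its Wiener–Itô integral unchanged but destroys B(ii).

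**Remark 3.** Let $F$ have a bounded density on $R^p$, let $K$ be a bounded probability density, and let $h\to0$. Put

$$\varphi_x(u)=h^{-p/2}\{K((u-x)/h)-EK((u-X_0)/h)\}.$$

The kernel of the integrated square error is proportional to $\int\varphi_x\varphi_y\,du$, whose $L^2(F^2)$-norm has exact order $h^{p/2}$. The $\varphi_x$ are bounded in $L^2(du)$, and their covariance operator has norm $O(h^p)$. After normalization, therefore,

$$\sup w_1=O(1),\qquad\sup H_n^2=O(h^{-p}),\qquad\|H_n\|_{(1)}=O(h^{p/2}).$$

So A(i) and B hold whenever $\sum k\beta(k)<\infty$ and $n^2h^p\to\infty$. For exponential rates, part (i) of the Corollary applies under the condition $nh^p(\log n)^{-3}\to\infty$ of Takahata and Yoshihara (1987).

The variance need not be that of the independent case. Let $X_i$ equal $\zeta_i$ or $\zeta_{i-1}$ according to independent fair coins, the $\zeta_i$ being independent with law $F$. Then $\Gamma(u,u)=\frac32\operatorname{Var}u(X_0)$, so $\sigma_n^2=9/4$. Thus the variance formula in Lemma 5 of that paper needs some hypothesis on the joint laws.

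Section 3 contains the proofs. The lemmas on which they rest are collected in the Appendix.

## 3. Proofs of Theorems.

We write $H$ for $H_n$, and $c$ for constants independent of $n$. Condition A is assumed until the proof of Theorem 3, and $n$ is taken large.

In the Appendix we construct a function $\omega\ge1$ in $L^1(F)$ such that $\Gamma(u,u)\le4\int\omega u^2dF$. For a kernel $G$, not necessarily symmetric or degenerate, put

$$\|G\|_\omega^2=\int G^2(x)\,\omega(x_1)\cdots\omega(x_d)\,dF^d.$$

By Lemma 2, $\|H\|_\omega\le c$. Hence $\sigma_n\le c$.

Let $N=N(n)\to\infty$ with $Nm/n\to0$, and put $M=[n/N]-m$. Let $Y_a=(X_{a,1},\dots,X_{a,M})$, $1\le a\le N$, be independent copies of $(X_1,\dots,X_M)$. Define

$$S_a(u)=M^{-1/2}\sum_{i=1}^M\Big\{u(X_{a,i})-\int u\,dF\Big\},\qquad\Gamma_M(u,v)=ES_1(u)S_1(v).$$

For $\mathbf a=(a_1<\dots<a_d)$, let $D_{\mathbf a}(G)=(S_{a_1}\otimes\dots\otimes S_{a_d})G$, the functional $S_{a_j}$ acting on the $j$th variable. Terms with different $\mathbf a$ are orthogonal, and

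$$ED_{\mathbf a}(G)D_{\mathbf a}(G')=\Gamma_M^{\otimes d}(G,G'),\qquad ED_{\mathbf a}(G)^2\le4^d\|G\|_\omega^2.\tag{3.1}$$

The orthogonality and the inequality persist if some $S_a$ are replaced by independent copies $W_a$ of $W$. With $N'=[N/2]$, put

$$V(G)=\binom Nd^{-1/2}\sum_{\mathbf a}D_{\mathbf a}(G),\qquad\xi_a(G)=\binom Nd^{-1/2}\sum_{\mathbf a:\ a_1=a,\ a_2>N'}D_{\mathbf a}(G)\quad(a\le N').$$

The restriction on $a_2$ is void if $d=1$.

For nonempty $J\subset\{1,\dots,d\}$, let $\Lambda_J(\varepsilon)=\{x:w_{|J|}(x_J)>\varepsilon n^{|J|}\}$, and put

$$\Lambda(\varepsilon)=\bigcup_J\Lambda_J(\varepsilon),\qquad\lambda_n(\varepsilon)=\int_{\Lambda(\varepsilon)}H^2dF^d.$$

Condition B(i) says that $\lambda_n(\varepsilon)\to0$ for every $\varepsilon>0$. Given $\varepsilon_n\to0$, let $H'$ be the symmetric kernel equal to $H$ outside $\Lambda(\varepsilon_n)$ and to $0$ on it. If $N$ increases so slowly that $\varepsilon_nn^d\le M^d$, then

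$$\int H'^2\prod_{j\notin J}dF(x_j)\le M^{|J|}\qquad\text{for all }J\ne\emptyset\text{ and all }x_J.\tag{3.2}$$

Theorems 1 and 2 are obtained in five steps:

(i) reduction to independent blocks (Proposition 3.1);

(ii) replacement of the blocks by Gaussian processes (Proposition 3.2);

(iii) the criterion for normality of $Z_n$ (Proposition 3.3);

(iv) negligibility of each block when the limit is normal (Proposition 3.4);

(v) passage from blocks back to the kernel (Proposition 3.5).

**Proposition 3.1.** *We have $Ee^{itU_n}-Ee^{itV(H)}\to0$ and $EV(H)^2-\sigma_n^2\to0$.*

*Proof.* In $\{1,\dots,n\}$ place $N$ intervals of length $M$, separated by gaps of length $m$. The increasing tuples whose entries lie in $d$ different intervals belong to $\mathcal I$, and their number is $\binom NdM^d\sim\binom nd$. By Lemma 3, the remaining $o(n^d)$ tuples contribute $o_P(1)$ to $U_n$.

By (A.1), the joint law of the $N$ blocks differs from the product law by at most $N\beta(m)\to0$. Under the product law, the retained sum is $(1+o(1))V(H)$, by (2.1). The second assertion follows from (3.1) and Lemma 2(c).

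**Proposition 3.2.** *Condition B(i) implies the conclusions of Theorem 1.*

*Proof.* Choose $\varepsilon_n\to0$ with $\lambda_n(\varepsilon_n)\to0$, and then $N$ so that (3.2) holds. By Lemma 2(b), $\|H-H'\|_\omega\to0$. So we may interchange $H$ and $H'$ in $V$ and in its Gaussian versions.

Replace $S_1,\dots,S_N$ in $V(H')$ by $W_1,\dots,W_N$, one at a time. At step $a$, the statistic changes from $R+S_a(g)$ to $R+W_a(g)$. Here the variable $R$ and the random function $g$ are independent of $S_a$ and $W_a$. Put $\phi(x)=\min(x^2,|x|^3)$. Taylor's formula, applied conditionally on $R$ and $g$, bounds the change in the characteristic function by

$$c_t\{E\phi(S_a(g))+E\phi(W_a(g))+E|\Gamma_M(g,g)-\Gamma(g,g)|\}.$$

The first two terms are $o(1/N)$ uniformly in $a$, by Lemma 5. By orthogonality and Lemma 2(c), the third is at most

$$4E\int\omega_Mg^2\,dF\le c\,\delta_n(M)/N=o(1/N).$$

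Hence $V(H)$ may be replaced by

$$V^*=\binom Nd^{-1/2}\sum_{\mathbf a}(W_{a_1}\otimes\dots\otimes W_{a_d})H.$$

Realize $W$ as $N^{-1/2}\sum W_a$ and expand $Z_n$ accordingly. The terms with distinct indices give $(1+o(1))V^*$. Those with a repeated index have total variance $O(1/N)$. This proves (2.6).

For several kernels, use a common $N$ and apply the same argument to a linear combination. The function $g$ is then a finite sum of functions of the above type, and $\phi(x+y)\le8\{\phi(x)+\phi(y)\}$.

**Proposition 3.3.** *Condition B(ii) implies $Ee^{itZ_n}-e^{-\sigma_n^2t^2/2}\to0$. Under Condition C, the converse holds and $\sigma_n^2\ge c_0^d$.*

*Proof.* We use the theorem of Nualart and Peccati (2005). It states that, for symmetric $g_n\in\mathcal H^{\otimes d}$ with $\|g_n\|\to\sigma>0$, the normalized multiple integrals tend to $\mathcal N(0,\sigma^2)$ if and only if the contractions $g_n\otimes_rg_n$ tend to $0$ for $1\le r<d$. Since

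$$\|g\|_{(r)}^2\le\|g\otimes_rg\|\le\|g\|_{(r)}\|g\|,$$

this is equivalent to $\|g_n\|_{(r)}\to0$ for these $r$. We argue along subsequences on which $\sigma_n$ converges. The limit $0$ is trivial.

Let $\iota:L^2(\omega F)\to\mathcal H$ be the natural map, and let $H^\kappa=H\prod_j1\{\omega(x_j)\le\kappa\}$. The map $u\mapsto\iota(u1\{\omega\le\kappa\})$ has norm at most $2\sqrt\kappa$ on $L^2(F)$. Therefore

$$\|\iota^{\otimes d}H\|_{(r)}\le(4\kappa)^{d/2}\|H\|_{(r)}+2^d\|H-H^\kappa\|_\omega.$$

Letting $n\to\infty$ and then $\kappa\to\infty$, we obtain the first assertion from Lemma 2(b).

Under Condition C, the map $\iota u\mapsto u-\int u\,dF$ extends to an operator from $\mathcal H$ to $L^2(F)$ of norm at most $c_0^{-1/2}$. Its $d$th tensor power sends $\iota^{\otimes d}G$ to $\Pi G$, where $\Pi$ is the orthogonal projection of $L^2(F^d)$ onto the kernels degenerate in every variable. As $\Pi H=H$, we get

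$$\|\Pi G\|_2^2\le c_0^{-d}\,\Gamma^{\otimes d}(G,G),\qquad\|H\|_{(r)}\le c_0^{-d/2}\|\iota^{\otimes d}H\|_{(r)}.\tag{3.3}$$

The remaining assertions follow.

**Proposition 3.4.** *If statement* (c) *of Theorem 2 holds, then for every choice of $N$ as above and every $\varepsilon>0$,*

$$N\,E\big[\xi_1(H)^2\,1\{|\xi_1(H)|>\varepsilon\}\big]\longrightarrow0.\tag{3.4}$$

*Proof.* We may suppose that $\sigma_n\to\sigma$. Write $V=V(H)$, $\xi_a=\xi_a(H)$ and $\Psi_t(x)=(|x|-t)_+^2$. By Proposition 3.1, $V$ tends to $\mathcal N(0,\sigma^2)$ with convergence of second moments. Hence

$$\limsup E\Psi_t(V)\le ce^{-t^2/c}\qquad(t>0).$$

Let $V^{(k)}$ be the part of $V$ formed by the tuples with exactly $k$ entries $\le N'$. Thus $V^{(1)}=\sum_{a\le N'}\xi_a$. Retain each block $Y_a$ with $a\le N'$ independently with probability $s$, and retain all the others. The conditional expectation of $V$ given the retained blocks, averaged over the selection, is $\sum_ks^kV^{(k)}$. By interpolation at $s=0,1/d,\dots,1$, the variable $V^{(1)}$ is a fixed linear combination of $d+1$ such averages. Jensen's inequality therefore gives

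$$E\Psi_t(V^{(1)}/c)\le E\Psi_t(V).$$

Given $\mathcal G=\sigma(Y_a:a>N')$, the $\xi_a$ are independent, identically distributed and centered. Let $R=\sum_{a\le N'}e_a\xi_a$, with independent random signs $e_a$. By symmetrization,

$$\limsup E\Psi_t(R)\le ce^{-t^2/c}\qquad(t>0).\tag{3.5}$$

Let $\nu$ be the number of $a\le N'$ with $|\xi_a|>\varepsilon$, and fix $k$. On $\{\nu\ge k\}$, the $k$ largest terms of $R$ in absolute value are all positive with conditional probability $2^{-k}$. The sum of the other terms is independent of their signs and symmetric. Hence

$$P(R\ge k\varepsilon)\ge2^{-k-1}P(\nu\ge k).$$

For $N'\ge k$, the set $\{1,\dots,N'\}$ contains $k$ disjoint groups of size $[N'/k]$, and it can be covered by $2k$ groups of that size. So, given $\mathcal G$, each group contains a term exceeding $\varepsilon$ in absolute value with probability at least $P(\nu\ge1\mid\mathcal G)/2k$. By conditional independence and Jensen's inequality,

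$$P(\nu\ge k)\ge\{P(\nu\ge1)/2k\}^k.$$

Together with (3.5), these estimates give

$$\limsup P(\nu\ge1)\le ck\{c_\varepsilon e^{-k^2\varepsilon^2/c}\}^{1/k}.$$

Letting $k\to\infty$, we find $P(\nu\ge1)\to0$.

Finally, $y\mapsto\Psi_t(\sqrt y)$ is convex, so that $E\Psi_t((\sum\xi_a^2)^{1/2})\le E\Psi_t(R)$. By (3.5), the sums $\sum\xi_a^2$ are uniformly integrable. Thus $E[1\{\nu\ge1\}\sum\xi_a^2]\to0$, which gives (3.4).

**Proposition 3.5.** *Statement* (c) *and Condition C imply B(i).*

*Proof.* Passing to a subsequence, suppose that $\lambda_n(1/j)\to\lambda^{(j)}$ for every $j$, and let $\lambda^{(j)}\uparrow\lambda$. We must show that $\lambda=0$. Choose $\varepsilon_n\to0$ so slowly that $\lambda_n(\varepsilon_n)\to\lambda$. Then choose $N$ so that (3.2) holds, and put $H''=H-H'$.

Let $L$ stand for either $H$ or $H'$. By Proposition 3.4 and Lemma 5, (3.4) holds with $L$ in place of $H$.

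Fix $j$. Let $G$ satisfy $|G|\le|H|$ and vanish outside $\Lambda_J(1/j)$, where $1\in J$. By Markov's inequality, the base of this cylinder has $F^{|J|}$-measure at most $jn^{-|J|}$. So Lemma 6 gives $NE|\xi_1(G)|\le c\sqrt j$, while $NE\xi_1(G)^2\le c$ by (3.1). For every $\varepsilon>0$, therefore,

$$N|E\xi_1(L)\xi_1(G)|\le c\,\varepsilon\sqrt j+c\big\{NE[\xi_1(L)^21\{|\xi_1(L)|>\varepsilon\}]\big\}^{1/2}.$$

The left side equals $(d2^{1-d}+o(1))|\Gamma_M^{\otimes d}(L,G)|$. Hence $\Gamma_M^{\otimes d}(L,G)\to0$. Since $L$ is symmetric, the restriction $1\in J$ can be removed by permuting the variables of $G$.

The kernel $G_j=H1_{\Lambda(1/j)}$ is a sum of at most $2^d$ such kernels $G$. Subtracting the two choices of $L$, we obtain

$$\Gamma_M^{\otimes d}(H'',G_j)\longrightarrow0\qquad\text{for every }j.$$

For large $n$, the kernel $H''-G_j$ is the restriction of $H$ to $\Lambda(\varepsilon_n)\setminus\Lambda(1/j)$. Its squared $L^2$-norm tends to $\lambda-\lambda^{(j)}$. By Lemma 2(b), $\lim_j\limsup_n\|H''-G_j\|_\omega=0$. Consequently $\Gamma_M^{\otimes d}(H'',H'')\to0$.

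Lemma 2(c) and (3.3) now give $\|\Pi H''\|_2\to0$. Therefore

$$\lambda=\lim\int HH''\,dF^d=\lim\int H\,\Pi H''\,dF^d=0.$$

**Proof of Theorem 2.** Propositions 3.2 and 3.3 show that (a) implies (c). Assume (c) and Condition C. Proposition 3.5 gives B(i), so (2.6) holds, and Proposition 3.3 gives B(ii). Under Condition C, $\sigma_n$ is bounded away from $0$ and $\infty$, so (c) means that $U_n/\sigma_n\to\mathcal N(0,1)$. Applying these results to an independent sequence, with $m=1$, we obtain the equivalence of (a) and (b).

**Proof of Theorem 3.** Let $p_j\ge0$ $(j\ge2)$ satisfy $\sum jp_j\le1/2$. Take independent triples $(\tau_t,\eta_t,s_t)$, $t\in\mathbb Z$, with independent components. Here $\tau_t=j$ with probability $p_j$ and $\tau_t=0$ otherwise, $\eta_t$ is uniform on $[0,1]$, and $s_t$ is a random sign.

Say that run $t$ covers the sites $t,\dots,t+\tau_t-1$. Let $X_i\in R^3$ be the triple of the shortest run covering $i$, taking the earliest in case of a tie. Put $X_i=0$ if no run covers $i$. Resampling the runs with $t\le0$ shows that

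$$\beta(k)\le2\sum_{j>k}jp_j.\tag{3.6}$$

Let $v$ be the number of sites that receive the triple of a given run of length $j$. Each of its sites is covered by another run with probability at most $1/2$, so $Ev\ge j/2$. Thus

$$\pi_j=F(\tau=j)=p_jEv\in[jp_j/2,\,jp_j],\qquad\gamma_j=Ev^2/Ev\in[j/2,\,j].$$

By a cell of level $j$ we mean a set $A=\{\tau=j,\ \eta\in\Delta\}$ of positive measure, $\Delta$ being an interval. Put $e_A=s1_A/\sqrt{F(A)}$. Because the signs are independent, the functions $e_A$ of disjoint cells are centered and orthogonal, both in $L^2(F)$ and for $\Gamma$. Also $\Gamma(e_A,e_A)=\gamma_j$, which we denote by $\gamma_A$.

Consider a finite sum over disjoint cells,

$$G=\sum_A\alpha_Ae_A^{\otimes d},\qquad\sum_A\alpha_A^2=1.$$

Its function $w_1$ equals $\alpha_A^2/F(A)$ on $A$, and $\|G\|_{(r)}=\max|\alpha_A|$. If all levels are at most $j_0$, then $G$ depends only on the finitely dependent sequence obtained by deleting the runs longer than $j_0$. Applied to that sequence, Theorem 1 shows that the statistic (2.2) with kernel $G$ converges in law to

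$$(d!)^{-1/2}\sum_A\alpha_A\gamma_A^{d/2}\,\mathrm{He}_d(\zeta_A).\tag{3.7}$$

Here $\mathrm{He}_d$ is the Hermite polynomial and the $\zeta_A$ are independent standard normal variables.

Given such kernels $G_i$ with $\max|\alpha_A|\to0$, take $H_n=G_{i(n)}$, where $i(n)\to\infty$ sufficiently slowly. Then Condition B holds, and the Lévy distance between $U_n$ and the corresponding variable (3.7) tends to zero. It remains to choose the $p_j$ and the $G_i$.

(i) Take $jp_j=(a_j-a_{j+1})/4$. Then $\beta(k)\le a_k$, and $\theta_k=F(\tau\ge k)\ge a_k/8$ for $k\ge2$. Cut the levels $j\le i$ into small cells. On level $j$, take $\alpha_A^2$ proportional to

$$F(A)\,\pi_j^{-1}\int_{\theta_{j+1}}^{\theta_j}Q.$$

The normalizing sum tends to $\int_0^{\theta_2}Q>0$. So $w_1$ is bounded by a constant times an average of $Q$ over the intervals $(\theta_{j+1},\theta_j)$, and (2.7) holds. The variance of (3.7) is at least a positive constant times $\sum_{j=2}^ij^d\int_{\theta_{j+1}}^{\theta_j}Q$. This tends to infinity, because

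$$\sum_{j\ge2}j^d\int_{\theta_{j+1}}^{\theta_j}Q\ \ge\ \sum_{k\ge2}k^{d-1}\int_0^{\theta_k}Q\ \ge\ \frac18\sum_{k\ge2}k^{d-1}\int_0^{a_k}Q=\infty.$$

By hypercontractivity and the Paley–Zygmund inequality, the variables (3.7) are not tight.

(ii) Choose $2\le k_1<k_2<\cdots$ such that $a_{k_{i+1}}\le a_{k_i}/2$ and $k_i^d\int_0^{a_{k_i}}Q$ is bounded away from zero. Take $k_ip_{k_i}=a_{k_i}/4$, and $p_j=0$ for other $j$. Again $\beta(k)\le a_k$.

For $i\ge2$, cut level $k_1$ into $i$ equal cells, with $\alpha_A^2=(1-k_i^{-d})/i$. Add the whole of level $k_i$ as one cell, with $\alpha_A^2=k_i^{-d}$. Since $k_i^{-d}\le c\int_0^{\pi_{k_i}}Q$ and $t\mapsto\int_0^tQ$ is concave, (2.7) holds.

Every limit point of (3.7) has the form $c_1\zeta+c_2\mathrm{He}_d(\zeta')$, with $c_1,c_2>0$ and independent standard normal $\zeta,\zeta'$. Its fourth cumulant is positive. The convergence of types theorem completes the proof.

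**Proof of Corollary.** (i) Put $\mu=\max_{0<k<m}\operatorname{Var}H(X_0,X_k)$. Group the pairs $(i,j)$ with $0<j-i<m$ according to the value of $\lceil i/m\rceil$. The sum over a group has variance at most $m^4\mu$. Groups whose numbers are congruent modulo $3$ involve observations at distance at least $m$. By (A.1) and Chebyshev's inequality,

$$P(|\bar U_n-U_n-E(\bar U_n-U_n)|>x)\le\frac{cm^3\mu}{nx^2}+\frac{cn}{m}\beta(m)\longrightarrow0.$$

(ii) Condition A(i) gives $k^2\beta(k)\to0$. So we can choose $m\to\infty$ satisfying both A(ii) and $m^3=o(n)$. Since $\mu\le c$, part (i) applies.

Let $1+g_k$ be the density of $(X_0,X_k)$ with respect to $F\times F$. Then $|g_k|\le c$ and $\int|g_k|\le2\beta(k)$. Hence

$$\int\Big(\sum_{k\ge1}|g_k|\Big)^2dF^2\le c\sum k\beta(k)<\infty.$$

With $g=\sum_{k\ge1}g_k$, it follows that $E(\bar U_n-U_n)=\sqrt2\int Hg\,dF^2+o(1)$. This tends to zero by B(ii), as one sees by approximating $g$ with kernels of finite rank.

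On centered functions, $\Gamma$ is represented by $I+\mathcal K$, where $\mathcal K$ is the Hilbert–Schmidt operator with kernel $g(x,y)+g(y,x)$. Since $\|H\mathcal K\|_{HS}\le\|H\|_{(1)}\|\mathcal K\|_{HS}\to0$, we have $\sigma_n^2=\operatorname{tr}\{(H+H\mathcal K)^2\}\to1$. Theorem 2 now applies.

## Appendix

We put $\beta(0)=1$. The following standard fact is used repeatedly (cf. Yoshihara (1976)). If $Y_1,\dots,Y_N$ depend on successive intervals of indices, consecutive intervals being at distance at least $l$, then

$$\sup_A|P((Y_1,\dots,Y_N)\in A)-(P_{Y_1}\times\dots\times P_{Y_N})(A)|\le(N-1)\beta(l).\tag{A.1}$$

**Lemma 1.** (cf. Viennet (1997)). *Let $Y$ be $\mathcal M_{-\infty}^0$-measurable and $Y'$ be $\mathcal M_k^\infty$-measurable. Put $\mu=P_{(Y,Y')}-P_Y\times P_{Y'}$. The marginals of $|\mu|$ have the form $2bP_Y$ and $2b'P_{Y'}$, where $0\le b,b'\le1$ and $Eb(Y),Eb'(Y')\le\beta(k)$. For square integrable Hilbert-valued $u,v$,*

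$$|\operatorname{Cov}(u(Y),v(Y'))|\le E[b(Y)\|u(Y)\|^2]+E[b'(Y')\|v(Y')\|^2].$$

*Proof.* The measure $|\mu|$ has mass at most $2\beta(k)$ and is dominated by $P_{(Y,Y')}+P_Y\times P_{Y'}$. The covariance is $\int\langle u,v\rangle d\mu$, and $2|\langle u,v\rangle|\le\|u\|^2+\|v\|^2$.

Let $\mu_k$ be the measure $\mu$ for $(X_0,X_k)$, $k\in\mathbb Z$. For $k\ne0$, let $2b_kF$ be the first marginal of $|\mu_k|$. The second marginal is then $2b_{-k}F$. Put $b_0=1$ and

$$\omega=\sum_{k\ge0}\tfrac12(b_k+b_{-k}),\qquad\omega_M=\sum_{k\ge1}\tfrac12\min(k/M,1)(b_k+b_{-k}).$$

For every kernel $G$,

$$\sum_{k_1,\dots,k_d}\int|G(x)G(y)|\prod_j|\mu_{k_j}|(dx_j,dy_j)\le4^d\|G\|_\omega^2.\tag{A.2}$$

Call $v$ a *$q$-weight* if $v=\sum_{k\ge q}v_k$, where $0\le v_k\le1$ and $\int v_kdF\le\beta(k)$. Every $q$-weight is a $0$-weight, and $\omega$ is a $0$-weight. Put

$$\rho_n(q)=\sum_{k\ge q}(k+1)^{d-1}\int_0^{\beta(k)}Q_n.$$

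By A(i), $\lim_q\limsup_n\rho_n(q)=0$. Moreover $\rho_n(0)\le q^d+\rho_n(q)$, so $\rho_n(0)\le c$.

**Lemma 2.** (a) *If $v^{(1)},\dots,v^{(d)}$ are $0$-weights and one of them is a $q$-weight, then*

$$\int H^2\prod_jv^{(j)}(x_j)\,dF^d\le c\rho_n(q)^{1/d}.$$

*In particular, $\|H\|_\omega\le c$.*

(b) *For every set $\Lambda$ and every $q$,*

$$\|H1_\Lambda\|_\omega^2\le c\{q^d\|H1_\Lambda\|_2^2+\rho_n(q)\}.$$

*In particular, $\lim_\kappa\limsup_n\|H-H^\kappa\|_\omega=0$.*

(c) *Both $\Gamma(u,u)$ and $\Gamma_M(u,u)$ are at most $4\int\omega u^2dF$, and they differ by at most $4\int\omega_Mu^2dF$. If $M\to\infty$ with $n$, then*

$$\delta_n(M)=\int H^2\,\omega_M(x_1)\,\omega(x_2)\cdots\omega(x_d)\,dF^d\longrightarrow0.$$

*For $|G|\le|H|$, we have $|\Gamma^{\otimes d}(G,G)-\Gamma_M^{\otimes d}(G,G)|\le c\,\delta_n(M)$.*

*Proof.* A $q$-weight satisfies $v^d\le d\sum_{k\ge q}(k+1)^{d-1}v_k$, by telescoping the $d$th powers of its partial sums. Also $\int v_kw_1dF\le\int_0^{\beta(k)}Q_n$. Hence

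$$\int v^dw_1\,dF\le d\rho_n(q).$$

The probability measure $H^2dF^d$ has all its one-dimensional marginals equal to $w_1dF$. So Hölder's inequality gives (a).

Write $\omega\le q+v$, with $v$ a $q$-weight. Then $\prod_j\omega(x_j)\le c\{q^d+\sum_jv(x_j)^d\}$, which gives the inequality in (b). The last assertion of (b) follows because $\|H-H^\kappa\|_2^2\le\|H\|_\omega^2/\kappa$.

The form $\Gamma_M$ is obtained from (2.4) by inserting the factors $(1-|k|/M)_+$. So the inequalities in (c) follow from Lemma 1 and the estimate leading to (A.2). Finally, $\omega_M\le(q/M)\omega+v$, whence $\delta_n(M)\le cq/M+c\rho_n(q)^{1/d}$.

**Lemma 3.** *Put $l=\lceil m/(d+1)\rceil$. For every $\mathcal J\subset\mathcal I$ and $x>0$,*

$$P\Big(\Big|\sum_{\mathbf i\in\mathcal J}H(X_{i_1},\dots,X_{i_d})\Big|>x\Big)\le\frac{c\,|\mathcal J|\,\|H\|_\omega^2}{x^2}+\frac{cn}{m}\beta(l).$$

*Proof.* For $r=0,\dots,d$, divide the integers into intervals of length $m-l+1$, separated by gaps of $l-1$ sites. Arrange that the gaps occupy the residues $r(l-1)+1,\dots,(r+1)(l-1)$ modulo $m$. Since $(d+1)(l-1)\le m$, the gaps belonging to different $r$ are disjoint.

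Each tuple therefore avoids the gaps of some $r$. Its entries then lie in $d$ different intervals, because they are at least $m$ apart. Thus $\mathcal J$ splits into $d+1$ classes, and it suffices to treat one class.

By (A.1), at a cost $cn\beta(l)/m$ we may suppose that the observations in different intervals are independent. By (2.1), the terms $\mathbf i$ and $\mathbf i'$ are then orthogonal unless they use the same $d$ intervals. In that case their covariance is

$$\int H(x)H(y)\prod_j\mu_{i'_j-i_j}(dx_j,dy_j).$$

Now apply (A.2) and Chebyshev's inequality.

**Lemma 4.** *For every $q\ge1$ and $M$ there are a $q$-weight $v$ and a decomposition $S_a=S_a'+S_a''$ into centered linear functionals depending only on $Y_a$, such that for Hilbert-valued $u$,*

$$E\|S_a''u\|^2\le4\int v\|u\|^2dF,\tag{A.3}$$

$$E\|S_a'u\|^4\le c_q\Big\{\Big(\int\|u\|^2dF\Big)^2+\frac1M\int\omega\|u\|^4dF\Big\}.\tag{A.4}$$

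*Proof.* We omit $a$. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$, trivial for $i\le0$, and let $z_i=E(u(X_i)\mid\mathcal F_{i-q})$. Define

$$S''u=M^{-1/2}\sum_i(z_i-Ez_i).$$

For $i\le j$, we have $\operatorname{Cov}(z_i,z_j)=\operatorname{Cov}(z_i,u(X_j))$. Apply Lemma 1 to $Y=(X_1,\dots,X_{i-q})$ and $Y'=X_j$, which are at distance $k=j-i+q$. By Jensen's inequality,

$$E[b(Y)\|z_i\|^2]\le E\big[E(b(Y)\mid X_i)\,\|u(X_i)\|^2\big].$$

So the covariance is at most $2\int v_{i,k}\|u\|^2dF$ in absolute value, where $0\le v_{i,k}\le1$ and $\int v_{i,k}dF\le\beta(k)$. The function $v_{i,k}$ does not depend on $u$. This proves (A.3), with $v=\sum_{k\ge q}M^{-1}\sum_iv_{i,k}$.

On each residue class modulo $q$, the variables $u(X_i)-z_i$ are martingale differences. We use Burkholder's square function inequality in Hilbert space, and the dual form of Doob's inequality,

$$\Big\|\sum_iE(y_i\mid\mathcal F_{i-q})\Big\|_2\le2\Big\|\sum_iy_i\Big\|_2\qquad(y_i\ge0).$$

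They give

$$E\|S'u\|^4\le c_qM^{-2}E\Big(\sum_i\|u(X_i)\|^2\Big)^2.$$

Lemma 2(c), applied to the function $\|u\|^2$, yields (A.4).

**Lemma 5.** *Let $H'$ satisfy* (3.2). *Replace any number of the $S_a$ by $W_a$, and let*

$$T=\binom Nd^{-1/2}\sum_{\mathbf a\in\mathcal A}D_{\mathbf a}(H'),$$

*where all tuples of $\mathcal A$ contain one given index. Then $NE\phi(T)\to0$, uniformly in these choices.*

*Proof.* Fix $q$ and $\kappa$, and put $G=H'\prod_j1\{\omega(x_j)\le\kappa\}$. Let $D'_{\mathbf a}$ and $T'$ be obtained by substituting $G$ for $H'$, and $S_a'$ for each remaining $S_a$.

We have $|\mathcal A|\le cN^{d-1}$ and $E(S_a'u)^2\le c\int(\omega+v)u^2dF$. Change the functionals one variable at a time. Orthogonality, (A.3) and Lemma 2(a) give

$$NE(T-T')^2\le c\{\|H-H^\kappa\|_\omega^2+\rho_n(q)^{1/d}\}.\tag{A.5}$$

For Hilbert-valued $u$ supported in $\{\omega\le\kappa\}$, both $S'_a$ and $W_a$ satisfy

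$$E\|S u\|^4\le c_{q,\kappa}\Big\{\Big(\int\|u\|^2dF\Big)^2+\frac1M\int\|u\|^4dF\Big\},$$

where $S$ denotes either functional. For $S_a'$ this is (A.4). For $W_a$ it follows from $E\|W_au\|^4\le3(E\|W_au\|^2)^2$.

Apply this inequality to the $d$ variables in succession. At each stage, treat the first term as the fourth power of a norm in a larger Hilbert space, and treat the second with the current variable fixed. We obtain

$$ED_{\mathbf a}'^4\le c_{q,\kappa}\sum_{J\subset\{1,\dots,d\}}M^{-|J|}\int\Big(\int G^2\prod_{j\notin J}dF(x_j)\Big)^2\prod_{j\in J}dF(x_j)\le c_{q,\kappa},$$

by (3.2) and $\|G\|_2\le1$.

Martingale differences satisfy $\|\sum\Delta_a\|_4^2\le c\sum\|\Delta_a\|_4^2$. Apply this after grouping the tuples by $a_d$, then by $a_{d-1}$, and so on. It gives $ET'^4\le c_{q,\kappa}N^{-2}$. Therefore

$$NE\phi(T)\le8NE|T'|^3+8NE(T-T')^2\le c_{q,\kappa}N^{-1/2}+8NE(T-T')^2.$$

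Let $n\to\infty$, and then $q,\kappa\to\infty$, using (A.5) and Lemma 2(b).

**Lemma 6.** *Let $1\in J$ and $|G|\le|H|$. If $G(x)=0$ unless $x_J\in\Delta$, then*

$$NE|\xi_1(G)|\le c\{n^{|J|}F^{|J|}(\Delta)\}^{1/2}.$$

*Proof.* Put $k=|J|$ and

$$g(x_J)=\int G^2\prod_{j\notin J}\omega(x_j)\,dF(x_j).$$

Since $a_1=1$, there are at most $N^{k-1}$ choices of $(a_j)_{j\in J}$. Fix one, and fix $x_J$. Apply the functionals belonging to the other variables, and sum over their admissible indices. By orthogonality, the result has $L^2$-norm at most $cN^{(d-k)/2}g(x_J)^{1/2}$. It is independent of the blocks $Y_{a_j}$, $j\in J$.

The functionals of these $k$ blocks act by integration against a random signed measure. Its total variation measure has expectation at most $(2\sqrt M)^kF^k$. Hence

$$E|\xi_1(G)|\le cN^{-d/2}N^{k-1}N^{(d-k)/2}M^{k/2}\int_\Delta g^{1/2}dF^k\le cN^{-1}\{(NM)^kF^k(\Delta)\}^{1/2}\|G\|_\omega.$$

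Since $NM\le n$ and $\|G\|_\omega\le c$, the lemma follows.
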